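# Rank-Based Similarity Search in a Bounded Number of Rounds: Upper and Lower Bounds on the Dimensional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—For fixed $t$, the Rank Cover Tree of Houle and Nett answers a $k$-NN query over $n$ items in $t$ rounds of comparisons, at a cost of $O(\delta^{1+\lfloor\log_\phi(\sqrt5(t+1))\rfloor}k\,n^{2/(t+1)})$. Here $\delta$ is the expansion rate and $\phi$ is the golden ratio. For every $t\ge2$ and fixed $\varepsilon>0$, we give a linear-space, comparison-based index that uses $t$ rounds and has query cost $\tilde O(\Phi_t+\delta^{3+\varepsilon}+\delta^3k)$. The quantity $\Phi_t$ is the minimum of $\delta^{2-2/t}n^{1/t}$ and a second term, equal to $n^{2/(t+1)}$ for odd $t$ and $(\delta^2n)^{2/(t+2)}$ for even $t$. The index is built for given bounds $k$ and $\delta$. It is correct with high probability if distances have no ties and $\delta$ bounds the expansion at the items and at the query. We also prove that, for $10\le\delta\le\sqrt n$, any $t$-round method that accesses the query through its distances to items needs $\Omega(\Phi_t)$ distance evaluations, even with unlimited space. For nearest neighbor search in this range, the index is therefore optimal up to logarithmic factors whenever $\delta^{3+\varepsilon}\le\Phi_t$.

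**Index Terms**—Nearest neighbor search, expansion rate, rank-based search, adaptivity, lower bounds

## 1 Introduction

Many methods for classification, clustering and outlier detection spend most of their time computing neighbor sets. Given a set $S$ of $n$ items in a metric space $(\mathcal U,d)$ and a query $q\in\mathcal U$, a *$k$-NN query* asks for the $k$ items closest to $q$. An index is *rank-based* if its construction and search only ever ask which of two items is closer to a given point. The cost of exact search is commonly expressed through the *expansion rate* $\delta$, which bounds the growth of a ball when its radius is doubled [10].

Houle and Nett [9] introduced a linear-space rank-based index, the Rank Cover Tree (RCT). Its search proceeds in *rounds*: a batch of items is fixed and compared with respect to $q$, and the outcome determines the next batch. The number of rounds matters whenever batches are fetched or evaluated in parallel. The main theorem of [9] gives a trade-off in which additional rounds lower the exponent of $n$, but raise the exponent of $\delta$ without bound.

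We show that this rise is unnecessary, and determine the optimal trade-off over a wide range of $\delta$. It is governed by

$$
\Phi_t(n,\delta)=\min\{\delta^{2-2/t}n^{1/t},\,P_t\},\qquad
P_t=\begin{cases}n^{2/(t+1)}&t\text{ odd},\\ (\delta^2n)^{2/(t+2)}&t\text{ even}.\end{cases}
$$

As in [9], we assume that distances have no ties, and that a bound $\delta$ on the expansion at the items and at the query is known. Unlike the RCT, our index is built for a given upper bound on $k$. The notation $\tilde O$ hides powers of $\log n$. Our contributions are the following.

- A rank-based index, the *Rank Ladder*, which for fixed $\varepsilon>0$ uses linear space and is built in $O(\delta^2n\log^2n)$ time. For any chosen $t\ge2$, it answers a query correctly with high probability in $t$ rounds, at cost $\tilde O(\Phi_t+\delta^{3+\varepsilon}+\delta^3k)$.
- A lower bound of $\Omega(\Phi_t+\delta^2)$ for $t$-round nearest neighbor search with a distance oracle, when $10\le\delta\le\sqrt n$. It allows randomization and unlimited preprocessing.
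- As a consequence, a range in which the optimal cost does not depend on the dimension. For odd $t$, $\delta\ge10$ and $\delta^{3+\varepsilon}\le n^{2/(t+1)}\le\delta^4$, the cost of nearest neighbor search is $n^{2/(t+1)}$ up to logarithmic factors.

When $\Phi_t$ is polynomially smaller than $\delta^3$, our bounds do not in general meet.

Section 2 reviews earlier work, and Section 3 develops the basic tools. Section 4 describes the index, and Section 5 proves the upper and lower bounds. Section 6 compares them, and Section 7 concludes.

## 2 Related Work

### 2.1 Rank Cover Trees

The RCT draws nested random samples of $S$ at rate $1/\Delta$, and attaches each item to its nearest neighbor in the next sparser sample. A search retains a quota of nodes at each level and examines their children. For height $h=\log_\Delta n$, Theorem 1 of [9] gives error probability at most $n^{-c}$ at an expected cost of

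$$O\big(\delta^{1+\lfloor\log_\phi(\sqrt5h)\rfloor}\,\Delta\,(ch+h+\Delta)(k+h)\big).$$

There $\delta$ must bound the expansion of every sample; we need it only for $S$. The top level is retained without being examined, so a tree of height $h$ uses $t=h-1$ rounds. Table 1 compares the bounds at equal numbers of rounds.

| Rounds | RCT query [9] | $\Phi_t$ |
|---|---|---|
| 2 | $\delta^4k\,n^{2/3}$ | $\delta\,n^{1/2}$ |
| 3 | $\delta^5k\,n^{1/2}$ | $\min\{\delta^{4/3}n^{1/3},\ n^{1/2}\}$ |
| 4 | $\delta^6k\,n^{2/5}$ | $\min\{\delta^{3/2}n^{1/4},\ \delta^{2/3}n^{1/3}\}$ |

*Table 1. The Rank Ladder has query cost $\tilde O(\Phi_t+\delta^{3+\varepsilon}+\delta^3k)$. Both structures use linear space.*

### 2.2 Other Indices and Lower Bounds

Random sampling for metric search goes back at least to Clarkson [3]. Karger and Ruhl [10] approach the query by sampling from balls around the current item, and Ding et al. [4] recently improved their structure. Hildrum et al. [8] obtain linear space and logarithmic query time for constant $\delta$. The Cover Tree [1], in the corrected form of Elkin and Kurlin [5], has linear size and finds a nearest neighbor in $O(\delta^{12}\log n)$ time. These analyses do not prescribe the number of rounds. For constant $\delta$ and unrestricted rounds, their query bounds are better than ours by logarithmic factors.

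Comparison-based search has also been studied through the disorder constant $D\le\delta^2$ [7], [12]. The method of Goyal et al. [7] needs quadratic space. Lifshits and Zhang [12] use $O(D^4\log n)$ comparisons per query. Tschopp and Diggavi [15] use $\tilde O(D^3)$, and also describe a two-stage scheme of cost $O(D^2\sqrt n)$.

Lower bounds for unrestricted rounds appear in [11] and [15]. Liu et al. [13], building on Chakrabarti and Regev [2], study bounded rounds for approximate search in Hamming space, in the cell-probe model. We know of no earlier matching bounds in terms of rounds and expansion rate.

We borrow several ideas. Nested samples with nearest-sample parents are used in [8], [9] and, in a similar form, [15]. Lemma 2 restates the ball inclusion of [10], and adapts the rank triangle inequality and the degree bound of [9]. Our lower bound hides a string whose prefix must be discovered round by round, as in [2], [13]; see also [6] for batched search in trees. The new ingredients are the two-round steps of Lemmas 4 and 6, and the embedding of the hidden string in a tie-free metric of expansion $\delta$ with $\Omega(\delta^2)$ choices per coordinate.

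## 3 Preliminaries

### 3.1 Level Sets

Assume $n\ge2$ and fix $c>0$. Let $\lambda$ be the least power of two that is at least $(c+5)\log_2n$. A *scale* is a power of two in $[1,n]$.

**Definition 1.** *Give each $v\in S$ an independent uniform label $\xi(v)\in[0,1]$. The* level set *at scale $m$ is $L(m)=\{v:\xi(v)\le\lambda/m\}$. The* parent *$\pi_m(u)$ of a point $u$ is the item of $L(m)$ closest to $u$. The $m$*-cell *of $y\in L(m)$ is $\{z\in S:\pi_m(z)=y\}$.*

The level sets shrink as $m$ grows, and $L(1)=S$. For each $m$, the $m$-cells partition $S$.

### 3.2 Rank Function

The query $q$ is fixed independently of the labels. A *center* is a point of $S\cup\{q\}$. We assume that the distances from any one center to the items are distinct. Let $B(u,r)$ be the set of items within distance at most $r$ of $u$. Let $\mathrm{NN}(u,N)$ be the set of the $N$ items closest to $u$, or $S$ if $N>n$. For $N\le n$, let $r_u(N)$ be the distance from $u$ to its $N$th closest item, so that $|B(u,r_u(N))|=N$. We abbreviate $r_q$ to $r$.

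A *$t$-round search* examines at most $t$ batches of items. Each batch is chosen using only the index and what has been learned about $q$ from earlier batches. Our searches learn only the outcomes of comparisons between examined items. In the lower bound, the search is told the exact distance from $q$ to each examined item.

**Lemma 1.** *With probability at least $1-n^{-c}$, every center $u$, scale $m$ and integer $N\ge m$ satisfy*

$$\pi_m(u)\in\mathrm{NN}(u,m)\qquad\text{and}\qquad|\mathrm{NN}(u,N)\cap L(m)|\le6\lambda N/m.$$

**Proof.** The set $\mathrm{NN}(u,m)$ misses $L(m)$ with probability at most $e^{-\lambda}$. A sum $Z$ of independent indicators satisfies $\Pr[Z\ge R]\le2^{-R}$ whenever $R\ge6\,\mathsf E[Z]$ [14, Theorem 4.4]. Each instance of the second claim therefore fails with probability at most $2^{-\lambda}$. Only $N\le n$ need be considered, so there are at most $n(n+1)^2\le n^5$ events in all. □

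We call the labels *regular* if the conclusion of Lemma 1 holds. In that case $|L(m)|\le6\lambda n/m$ for every scale $m$.

### 3.3 Expansion Rate

We say that the expansion at $u$ is at most $\delta$ if

$$|B(u,2\rho)|\le\delta\max\{1,|B(u,\rho)|\}\qquad\text{for all }\rho\ge0.\tag{1}$$

We assume that (1) holds at every center, with $\delta\ge2$. For the upper bounds we round $\delta$ up to a power of two, which changes them only by constant factors.

**Lemma 2.** *Let the labels be regular, let $u$ be a center, and let $m$ be a scale.*

1. *If $p\in S$, $d(u,p)\le s$ and $|B(u,2s+a)|\le N$, then $B(u,a)\subseteq\mathrm{NN}(p,N)$.*
2. *$\mathrm{NN}(u,\delta m)\subseteq\mathrm{NN}(\pi_m(u),\delta^2m)$.*
3. *Every $m$-cell has at most $\delta m$ items.*

**Proof.** For part 1, note that $B(u,a)\subseteq B(p,s+a)\subseteq B(u,2s+a)$. The middle set is a ball about $p$ with at most $N$ items.

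For part 2, take $s=r_u(m)$ and $a=r_u(\min\{n,\delta m\})$. We have $2s+a\le\max\{4s,2a\}$, and both $B(u,4s)$ and $B(u,2a)$ have at most $\delta^2m$ items. Now apply part 1.

For part 3, let $z$ be the member of the cell of $y$ farthest from $y$. The cell lies in $B(z,2d(z,y))$, and $|B(z,d(z,y))|\le m$ by regularity. □

We also need another form of $\Phi_t$. Define

$$F_t(X,\Delta)=X\,\Delta^{\lceil(t+1)/2\rceil}\max\{\Delta,X\}^{\lfloor(t-1)/2\rfloor}.$$

Solving each of the two terms of $\Phi_t$ for $n$ shows that, for $\Delta>0$,

$$\delta^2\Delta\ge\Phi_t(n,\delta)\iff F_t(\delta^2,\Delta)\ge n.\tag{2}$$

The same holds with both inequalities reversed.

## 4 Rank Ladder

The search finds $\pi_m(q)$ for a decreasing sequence of scales, called *rungs*, and finishes by scanning cells. It moves between rungs by means of stored lists.

**Definition 2.** *Let $g$ be a scale and $N\ge g$ a power of two. An $(N,g)$*-list *of $p\in S$ is a subset of $L(g)$ that has at most $6\lambda N/g$ items and contains $\mathrm{NN}(p,N)\cap L(g)$.*

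Given $t\ge2$, $k$ and $0<\varepsilon\le1$, let $\theta\ge2$ be the least power of two that is at least $\delta^\varepsilon$. Let $\Delta$ be the least power of two satisfying

$$\Delta\ge\theta\delta,\qquad\lambda^2\Delta>\delta k,\qquad\delta^2\Delta\ge\Phi_t(n,\delta).\tag{3}$$

Define the *width* $w=\delta^2\Delta$ and the *base scale* $b=\lambda^2\Delta$. If $n\le2\lambda^2w$, the search simply examines all of $S$. Otherwise the rungs are chosen in one of two ways.

- *Type I* ($\Delta\ge\delta^2$ or $t=2$). The rungs are $b,b\Delta,\dots,b\Delta^{t-2}$.
- *Type II* ($\Delta<\delta^2$ and $t\ge3$). The rungs are $m_j=2\lambda^2w^j$ for $1\le j\le\lfloor(t-1)/2\rfloor$. If $t$ is even there is one further rung, equal to $\Delta$ times the largest of these.

Rungs larger than $n$ are discarded; the lowest rung always remains. For scales $m'\le m$, let

$$G(m',m)=\{m'\theta^i: i=0,1,2,\dots,\ m'\theta^i\le m\}.$$

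We write $\Lambda(p,g)$ for a stored $(wg,g)$-list of $p$. It has at most $6\lambda w$ items. The index stores the level set of the top rung, together with the following.

- For consecutive rungs with $m=\Delta m'$: the list $\Lambda(p,m')$ for each $p\in L(m)$.
- For consecutive rungs with $m=wm'$: the lists $\Lambda(p,g)$ for $p\in L(m)$ and $g\in G(m',m)$, and the list $\Lambda(p',m')$ for each $p'\in L(m')$.
- In Type I: the $b$-cells.
- In Type II: for each $g\in G(b,m_1)$, the $g$-cells and the lists $\Lambda(p,g)$ for $p\in L(m_1)$.

The search is given in Fig. 1, and the construction in the proof of Lemma 7.

> **Algorithm Ladder-Find-k-Nearest**
>
> 1. Examine the level set of the top rung. Let $p$ be its item closest to $q$.
> 2. For each pair of consecutive rungs $m>m'$, from the top down:
>    - *Single step* ($m=\Delta m'$). Examine $\Lambda(p,m')$, and replace $p$ by its item closest to $q$.
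>    - *Double step* ($m=wm'$). Examine in one batch all $\Lambda(p,g)$ with $g\in G(m',m)$, and let $p'$ be the item of this batch closest to $q$. Then examine $\Lambda(p',m')$, and replace $p$ by its item closest to $q$.
> 3. In Type I, let $Y_b$ be the batch examined last. In Type II, examine in one batch all the sets $Y_g=\Lambda(p,g)$ with $g\in G(b,m_1)$.
> 4. For each set $Y_g$, sort its items by distance from $q$, concatenate their $g$-cells in that order, and keep the first $6\lambda^3w$ items. Call these the *harvest* of $Y_g$.
> 5. Examine the union of the harvests, and return its $k$ items closest to $q$, in sorted order.

*Fig. 1. Search in the Rank Ladder.*

Two single steps lower the scale by a factor of $w^2/\delta^4$, since each loses a factor of $\delta^2$ to expansion. A double step lowers it by $w$, which is better when $w<\delta^4$. Its first round shrinks a known bound $s$ on the *distance* to $q$ down to $2s/7$. Its second round then samples a region that lies inside $B(q,s)$, and so loses nothing to expansion. The sampling density needed for the first round is not known in advance, so several densities are tried together.

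## 5 Analysis

We prove three theorems. Hidden constants depend only on $c$.

**Theorem 1.** *Let $t\ge2$, $1\le k\le n$, $0<\varepsilon\le1$ and $\delta\ge2$. Suppose that at every point of $S\cup\{q\}$ there are no ties and the expansion is at most $\delta$. With probability at least $1-n^{-c}$, the Rank Ladder built for these parameters returns $\mathrm{NN}(q,k)$ in at most $t$ rounds, with running time and number of comparisons in*

$$O\Big(\varepsilon^{-1}\big((\Phi_t(n,\delta)+\delta^{3+\varepsilon})\log^3n+\delta^3k\log n\big)\Big).$$

**Theorem 2.** *Under the same assumptions, and on the same event, the Rank Ladder occupies $O(n/\varepsilon)$ words, and is built from comparisons alone in $O(\delta^2n\log^2n)$ time.*

**Theorem 3.** *Let $t\ge2$ and $10\le\delta\le\sqrt n$. There are a set $S$ of at most $n$ items and a finite set of queries, with no ties and with expansion at most $\delta$ at every item and query, for which the following holds. Any randomized $t$-round search that finds the nearest neighbor of each query with probability at least $3/4$ examines $\Omega(\Phi_t(n,\delta)+\delta^2)$ items in expectation on some query. This holds even if the search knows all distances within $S$.*

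### 5.1 Search

Throughout Sections 5.1 and 5.2, the labels are assumed to be regular.

**Lemma 3 (Single Step).** *If $m=\Delta m'$ and $p=\pi_m(q)$, then $\Lambda(p,m')$ contains $L(m')\cap B(q,2r(m))$, and in particular contains $\pi_{m'}(q)$.*

**Proof.** We have $d(q,p)\le r(m)$ and $|B(q,4r(m))|\le\delta^2m=wm'$. Apply Lemma 2(1) with $s=r(m)$ and $a=2s$. □

The next observation selects a sampling density. Suppose that $N\le\delta^2m$. The largest element of $G(m',m)$ exceeds $m/\theta$, and $w/\theta\ge\delta^3$ by (3). Hence there is a least $g\in G(m',m)$ with $N\le wg$. We call it the scale *fitted* to $N$. By minimality,

$$g>m'\ \Longrightarrow\ N>wg/\theta\ge\delta^3g.\tag{4}$$

**Lemma 4 (Double Step).** *If $m=wm'$, a double step started at $p=\pi_m(q)$ ends at $\pi_{m'}(q)$.*

**Proof.** Let $s=r(m)$ and $N=|B(q,16s/7)|$, so that $m\le N\le\delta^2m$. Let $g\in G(m',m)$ be fitted to $N$. Then $N\ge\delta^3g$. This follows from (4) if $g>m'$, and from $N\ge m=wg$ otherwise.

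Three applications of (1) give $N\le\delta^3\max\{1,|B(q,2s/7)|\}$. Since $g>1$, the ball $B(q,2s/7)$ has at least $g$ items, and so contains $\pi_g(q)$. By Lemma 2(1) with $a=2s/7$, the list $\Lambda(p,g)$ contains $\pi_g(q)$. Therefore $d(q,p')\le2s/7$.

The level sets are nested, so $p'\in L(m')$. It follows that $\Lambda(p',m')$ is stored, and that $\pi_{m'}(q)\in B(q,2s/7)$. Finally,

$$|B(q,6s/7)|\le|B(q,s)|=wm'.$$

Lemma 2(1), applied to $p'$ with both radii equal to $2s/7$, shows that $\Lambda(p',m')$ contains $\pi_{m'}(q)$. □

Continuing with lists down to scale 1 would take superlinear space. The next two lemmas show that cells suffice for the last round. Since $|B(q,2r(k))|\le\delta k<b$, we have

$$2r(k)<r(b).\tag{5}$$

**Lemma 5.** *If $Y_b\subseteq L(b)$ contains $L(b)\cap B(q,2r(b))$, then its harvest contains $\mathrm{NN}(q,k)$.*

**Proof.** For $x\in\mathrm{NN}(q,k)$ we have $d(x,\pi_b(x))\le d(x,\pi_b(q))\le r(k)+r(b)$. By (5),

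$$d(q,\pi_b(x))\le2r(k)+r(b)<2r(b).$$

The ball $B(q,2r(b))$ has at most $\delta b$ items, and so contains at most $6\lambda\delta$ items of $L(b)$. These come first in the sorted order of $Y_b$. By Lemma 2(3), their cells hold at most $6\lambda\delta^2b=6\lambda^3w$ items, all of which are kept. □

**Lemma 6.** *In Type II, if step 3 starts at $p=\pi_{m_1}(q)$, then one of the harvests contains $\mathrm{NN}(q,k)$.*

**Proof.** Let $s=r(m_1)$. Since $|B(q,4r(b))|\le\delta^2b<m_1$, we have $r(b)<s/4$. By (5), $r(k)<s/8$.

Let $N=|B(q,5s/2)|\le\delta^2m_1$, and let $g\in G(b,m_1)$ be fitted to $N$. By Lemma 2(1) with $a=s/2$, the set $Y_g$ contains $L(g)\cap B(q,s/2)$. If $g=b$, Lemma 5 applies.

Suppose that $g>b$. For $z\in S$, put $e_z=d(z,\pi_g(z))$. Regularity gives $|B(z,e_z)|\le g$. By (1) at $z$ and by (4), we get $|B(z,8e_z)|\le\delta^3g<N$. This ball therefore cannot contain $B(q,5s/2)$, and so

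$$8e_z<d(q,z)+5s/2\qquad\text{for every }z\in S.\tag{6}$$

We use (6) twice. First, for $x\in\mathrm{NN}(q,k)$,

$$d(q,\pi_g(x))\le d(q,x)+e_x<\frac s8+\frac{21s}{64}<\frac s2.$$

Thus every desired neighbor has its parent in $B(q,s/2)$.

Second, let $z$ be any item whose parent lies in $B(q,s/2)$. Then $d(q,z)\le e_z+s/2$, so (6) gives $e_z<3s/7$, and hence $d(q,z)<13s/14$.

The cells of the items of $L(g)\cap B(q,s/2)$ therefore all lie in $B(q,s)$, which has only $m_1=2\lambda^2w$ items. These cells come first in the harvest of $Y_g$, and are kept in full. □

**Proof of Theorem 1.** By Lemma 1, the labels are regular with the stated probability. From (3),

$$w=O(\Phi_t+\delta^{3+\varepsilon}+\delta^3k/\lambda^2).\tag{7}$$

If $n\le2\lambda^2w$, examining all of $S$ meets the bound. Assume otherwise.

*Correctness.* By Lemmas 3 and 4, the search holds $p=\pi_m(q)$ at each rung $m$. In Type II, Lemma 6 applies. In Type I, the set $Y_b$ is either all of $L(b)$ or the list from a single step. In both cases it satisfies the hypothesis of Lemma 5, using Lemma 3 in the latter.

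*Rounds.* Type I uses at most $1+(t-2)+1=t$ rounds. In Type II, steps 1, 3 and 5 take one round each. There are at most $\lfloor(t-3)/2\rfloor$ double steps, and at most one single step, which occurs only if $t$ is even. The total is again at most $t$.

*Cost.* We claim that the top rung $m$ satisfies $n\le wm$. If a rung was discarded, this holds because consecutive rungs have ratio at most $w$. Otherwise, (2) gives $n\le F_t(\delta^2,\Delta)$. This equals $w\Delta^{t-1}$ in Type I. In Type II, it equals $w^{(t+1)/2}$ for odd $t$ and $w^{t/2}\Delta$ for even $t$. Each of these is at most $wm$, which proves the claim. Hence the first batch has at most $6\lambda w$ items.

The sets $G$ occur only in Type II, where their endpoints have ratio $w<\delta^4$ or $2\delta^2\le\delta^3$. Each thus has at most $J=1+4/\varepsilon$ elements. There are $O(\log n)$ rungs, and each batch before the last has at most $6J\lambda w$ items. Sorting the sets $Y_g$ takes $O(J\lambda^2w)$ time. The harvests have at most $6J\lambda^3w$ items in all. We remove duplicates by marking, select the $k$ closest in linear time, and sort them. The total is $O(J\lambda^3w+k\log n)$, and (7) gives the stated bound. □

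### 5.2 Construction

**Lemma 7.** *Let $g_0$ be a scale. Suppose we are asked for a collection of $(N,g)$-lists, each with $g\ge g_0$ and $N\ge2\delta g$, whose size limits $6\lambda N/g$ sum to $V$. These lists, and the parents of all items at all scales $g\ge g_0$, can be computed from comparisons in time*

$$O(\delta^2\lambda^2n+\delta^3\lambda^3n/g_0+\delta V).$$

**Proof.** Process the scales $g$ in decreasing order. At stage $g$, all parents at larger scales are known.

To make an $(N,g)$-list of $p$, put $M=N/\delta\ge2g$. If $M>n$, take $L(g)$ as the set of candidates. Otherwise, take a $(\delta^2M,g)$-list of $\pi_M(p)$. By Lemma 2(2), the candidates include $\mathrm{NN}(p,N)\cap L(g)$. Keep the $6\lambda N/g$ candidates closest to $p$, or all of them if there are fewer. By regularity, the result is a valid list. Selection takes $O(\delta\lambda N/g)$ time.

Stage $g$ has three parts.

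1. For the scales $M>g$ in decreasing order, make a temporary $(\delta^2M,g)$-list of every item of $L(M)$. Each uses either $L(g)$ or a temporary list already made for the scale $\delta M$. The cost for one $M$ is $O((\lambda n/M)(\delta^3\lambda M/g))$, and so the total is $O(\delta^3\lambda^3n/g)$.
2. For each $z\in S$, find $\pi_g(z)$ by scanning the temporary $(2\delta^2g,g)$-list of $\pi_{2g}(z)$, which contains it by Lemma 2(2). At the largest scale, scan instead the at most $12\lambda$ items of $L(g)$. The cost is $O(\delta^2\lambda n)$.
3. Make the requested lists at scale $g$, and discard the temporary lists.

Summing over the scales $g\ge g_0$ proves the lemma. □

**Proof of Theorem 2.** At most $J$ partitions into cells are stored, each taking $O(n)$ words.

For each rung $m$, an item of $L(m)$ holds at most $J+1$ lists. Every rung at which lists are held satisfies $m\ge\lambda^2w$. This is immediate in Type II. In Type I, the lowest rung holds no lists, and a second rung exists only if $\Delta\ge\delta^2$, in which case $b\Delta\ge\lambda^2w$. The rungs are distinct powers of two, so the size limits of the lists sum to

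$$V\le\sum_m\frac{6\lambda n}{m}\,(J+1)\,6\lambda w\le72(J+1)n.$$

This proves the space bound.

Since $\theta\ge2$, each set $G$ also has $O(\log\delta)$ elements, and so $V=O(n\log\delta)$. Lemma 7 with $g_0=b\ge\lambda^2\delta$ now gives time $O(\delta^2\lambda^2n)$. □

The space bound refers to the finished index. The construction may use more temporary memory.

### 5.3 Lower Bound

Let $\alpha\ge2$ be the largest power of two with $5\alpha\le\delta$, so that $\alpha>\delta/10$. The items will be strings, whose symbols are of two kinds, *leaves* and *hubs*. A *target* is a string consisting only of leaves. The hubs allow $\alpha^2$ leaves per coordinate while keeping the expansion at $O(\alpha)$.

**Lemma 8.** *Let $\ell_1,\dots,\ell_K$ be integers in $[2,\alpha^2]$. Let the $i$th alphabet have $\ell_i$ leaves and, if $\ell_i>4$, also $\lceil\ell_i/\alpha\rceil$ hubs. Let $S$ be the product of these alphabets. There are a metric on $S$ and a query $q_x$ for each target $x$ such that:*

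1. *At every item and query there are no ties, and the expansion is at most $5\alpha$.*
2. *The nearest neighbor of $q_x$ is $x$.*
3. *There is a function $f$, independent of $x$, such that $d(q_x,z)=f(z,i)$ whenever $z$ first differs from $x$ at coordinate $i$.*

**Proof.** We first allow ties, and establish the stronger condition

$$|B(u,2\rho)|\le5\alpha\max\{1,|B^\circ(u,\rho)|\}\qquad(\rho>0),\tag{8}$$

where $B^\circ$ denotes an open ball. Fix $0<\gamma<32^{-K}/12$, and let $\eta=\gamma/\alpha$.

*One alphabet.* For distinct symbols $u,v$, let $\kappa(u,v)$ be $2$ for two leaves, $1$ for a leaf and a hub, and $1/4$ for two hubs. This is a metric. If there are $H\ge1$ hubs, place them at positions $1,\dots,H$, and distribute the leaves over these positions with at most $\alpha$ at each. Note that $H\le\alpha$. If there are no hubs, place all leaves at position 1. Adding $\eta$ times the absolute difference of positions to $\kappa$ gives a metric $\kappa'$, whose nonzero values lie in $[1/4,3]$.

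We check (8) for $\kappa'$. An alphabet without hubs has at most four symbols, so assume that there are hubs.

- Let $u$ be a hub. If $\rho<1/2$, the closed ball contains only hubs. Otherwise the open ball contains all $H$ hubs, while the alphabet has at most $(\alpha+1)H$ symbols.
- Let $u$ be a leaf and $\rho\le1$. The closed ball contains only hubs and leaves at the position of $u$, which makes at most $2\alpha$ symbols.
- Let $u$ be a leaf and $\rho=1+\eta y$ with $y>0$. Put $\mu=\min\{H,\lceil y\rceil\}$. The open ball contains $u$ and at least $\mu$ hubs. The leaves in the closed ball occupy at most $\min\{H,4y+1\}\le5\mu$ positions. That ball thus has at most $5\alpha\mu+\alpha\le5\alpha(\mu+1)$ symbols.

*Strings.* If $z$ and $z'$ first differ at coordinate $i$, set

$$d_0(z,z')=32^{-i}\kappa(z_i,z_i'),\qquad d_1(z,z')=32^{-i}\kappa'(z_i,z_i').$$

Both are metrics. Indeed, at the first coordinate where three strings do not all agree, either their symbols are distinct, or two of them agree. In the first case the triangle inequality of the alphabet applies. In the second, the triangle is isosceles with a shorter base, because $3/32<1/4$. Also, $d_0\le d_1\le d_0+\gamma$.

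To check (8) for $d_1$ at an item $z$, let $i$ be the least coordinate with $2\rho\ge32^{-i}/4$. If there is none, the closed ball is $\{z\}$. Otherwise, all strings in the closed ball agree with $z$ before coordinate $i$. Group the strings with this prefix into *blocks* of equal size, according to their $i$th symbol. Since $\rho\ge32^{-i}/8>3\cdot32^{-i-1}$, the open ball contains the block of $z$. Both balls are therefore unions of blocks, and (8) follows from the case of one alphabet.

*Queries.* For a target $x$, set

$$d_1(q_x,x)=2\gamma,\qquad d_1(q_x,z)=d_0(x,z)-\gamma\quad(z\ne x).$$

Nonzero values of $d_0$ exceed $3\gamma$. This gives property 2, and also

$$|d_1(q_x,z)-d_1(q_x,z')|\le d_0(z,z')\le d_1(z,z')$$

for all items $z,z'$. Since $x$ has only leaves, $d_0(z,z')\le\max\{d_0(x,z),d_0(x,z')\}$. For $z,z'\ne x$ it follows that

$$d_1(z,z')\le d_0(x,z)+d_0(x,z')-2\gamma=d_1(q_x,z)+d_1(q_x,z').$$

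Likewise, $d_1(z,x)\le d_0(x,z)+\gamma=d_1(q_x,z)+d_1(q_x,x)$. Thus $d_1$ is a metric on $S\cup\{q_x\}$.

If $z$ first differs from $x$ at coordinate $i$, its distance from $q_x$ is $32^{-i}-\gamma$ when $z_i$ is a hub, and $2\cdot32^{-i}-\gamma$ when $z_i$ is a leaf. This is property 3.

To check (8) at $q_x$, we may assume that $B(q_x,2\rho)$ has a farthest item $z\ne x$. Let $z$ first differ from $x$ at coordinate $i$, and form blocks at $i$ as before. Since $\rho\ge(32^{-i}-\gamma)/2$, the open ball contains the block of $x$. If $z_i$ is a hub, the closed ball has at most $\alpha+1$ blocks. If $z_i$ is a leaf, then $\rho\ge32^{-i}-\gamma/2$, so the open ball also contains every hub block. The ratio is then at most $\max\{4,\alpha+1\}$.

*Removing ties.* Add a number in $[\zeta,2\zeta]$ to each nonzero distance, which preserves the triangle inequality. Use distinct numbers for distinct pairs of items. For the pair $(q_x,z)$, use a number that depends only on $z$, and is different for different $z$. Call the result $d$. For small enough $\zeta>0$ there are no ties, strict inequalities between distances are preserved, and properties 2 and 3 still hold.

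Suppose that the farthest item of a new ball $B(u,2\rho)$ had old distance $R>0$ from $u$. The new ball lies in the old closed ball of radius $R$, and $\rho\ge R/2$. There are finitely many distances, so for small $\zeta$ the new ball $B(u,\rho)$ contains the old open ball of radius $R/2$. Hence (8) implies property 1. Finally, the queries can be placed in one metric space by joining them along shortest paths through $S$. □

**Lemma 9.** *In the setting of Lemma 8, suppose that $\ell_K\ge4$, and that there are indices $1=i_0\le i_1\le\dots\le i_t=K$ with*

$$\prod_{i=i_{j-1}}^{i_j}\ell_i\ge W\qquad(1\le j\le t).$$

*Then any $t$-round search that succeeds on every $q_x$ with probability at least $3/4$ examines at least $W/16$ items in expectation on some $q_x$.*

Consecutive products share a factor. This reflects the fact that a round which fails to guess a symbol leaves it to be guessed in the next round.

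**Proof.** Suppose that the expected number is at most $C$ for every query. Stop the search if it would exceed $4C$ items or $t$ rounds, whatever answers it receives. By Markov's inequality, it still succeeds with probability at least $1/2$. Let $x$ be a uniformly random target. We can fix all random choices of the index and the search so that the success probability over $x$ remains at least $1/2$.

Consider a simulated run, in which an item $z$ examined in round $j$ receives the answer $f(z,\min\{i,i_j\})$. Here $i$ is the first coordinate at which $z$ differs from $x$, or $\infty$ if $z=x$. The answers of round $j$ depend only on the coordinates of $x$ before $i_j$. By induction, the $j$th batch $Q_j$ depends only on the coordinates before $i_{j-1}$.

Given those coordinates, each item of $Q_j$ agrees with $x$ through coordinate $i_j$ with probability at most $1/W$. The probability that such an agreement occurs in some round is therefore at most $\sum_j\mathsf E|Q_j|/W\le4C/W$. If none occurs, the simulated run coincides with the real one.

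The simulated output does not depend on $x_K$, and so equals $x$ with probability at most $1/4$. Hence $1/2\le4C/W+1/4$. □

**Proof of Theorem 3.** Put $X=\alpha^2>\delta^2/100$ and $\Phi'=\Phi_t(n,\alpha)\ge\Phi_t(n,\delta)/100$. In this proof, let $\Delta$ be the power of two, possibly smaller than 1, with $\Phi'/32<X\Delta\le\Phi'/16$.

If $\Delta\le1$, take $K=1$ and $\ell_1=X$. Then $|S|\le2X\le n$. Lemma 9 applies with $W=X>\Phi'/32$, which proves the claim.

If $2\le\Delta<X$, let the sequence $(\ell_i)$ consist of $t+1$ alternating entries $\Delta,X,\Delta,X,\dots$, followed by a 4. Take $i_j=j+1$ for $1\le j<t$.

If $\Delta\ge X$, use $t-1$ entries equal to $X$, and let $i_1,\dots,i_{t-1}$ be their indices. Put $\log_2(\Delta/X)$ entries equal to 2 between each consecutive pair of them. Put $\log_2\Delta$ entries equal to 2 before the first and after the last. End the sequence with a 4.

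In both of the latter cases, Lemma 9 applies with $W=X\Delta\ge\max\{X,\Phi'/32\}$, and $\prod_i\ell_i=4F_t(X,\Delta)$. It remains to bound $|S|$. Applying (2) with $\alpha$ in place of $\delta$ gives $F_t(X,16\Delta)\le n$, and so $F_t(X,\Delta)\le n/4^{t+1}$. At most $t+1$ alphabets have hubs, and the hubs at most double the size of each. Therefore

$$|S|\le2^{t+1}\cdot4n/4^{t+1}\le n.\qquad\square$$

## 6 Evaluation

Our evaluation is analytical; we report no experiments.

For $k=1$, fixed $\varepsilon$ and $10\le\delta\le\sqrt n$, Theorems 1 and 3 differ by a factor of $O(\log^3n)$ whenever $\delta^{3+\varepsilon}\le\Phi_t$. In this range, numerical distances and unlimited space together save at most logarithmic factors. The condition holds whenever $\delta\le n^{1/(2t+2)}$, since then $\Phi_t\ge\delta^4$. For the three rows of Table 1, this includes every $\delta$ for which the RCT bound is below $n$.

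Three rounds illustrate the shape of the trade-off. The optimal cost grows as $\delta^{4/3}n^{1/3}$ until $\delta=n^{1/8}$. It then stays at $n^{1/2}$ at least until $\delta=n^{1/(6+2\varepsilon)}$. The RCT bound for three rounds already reaches $n$ at $\delta=n^{1/10}$. Choosing $\varepsilon=1/\log_2\delta$ extends the matching range to $\delta^3\le\Phi_t$, with space $O(n\log\delta)$.

If $k$ is not known in advance and $t$ is fixed, one can build a ladder for each of the values $\lceil n^{i/(t+1)}\rceil$, $0\le i\le t+1$. The space remains linear, and the term $\delta^3k$ grows by a factor of $O(n^{1/(t+1)})$. The resulting bound still improves on that of the RCT by a power of $n$.

The cubic terms can also be removed from the first branch of the trade-off by using more space.

**Proposition 1.** *Under the assumptions of Theorem 1, there is a rank-based index that, with probability at least $1-n^{-c}$, has size $O(\delta^2n\log^2n)$, is built in $O(\delta^3n\log^3n)$ time, and finds $\mathrm{NN}(q,k)$ in $t$ rounds at cost*

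$$O\big((\delta^{2-2/t}n^{1/t}+\delta^2+\delta k)\log^2n\big).$$

**Proof.** Let $\Delta\ge2$ be the least power of two such that $w=\delta^2\Delta$ is at least $\max\{\delta^{2-2/t}n^{1/t},\delta k\}$. If $n\le w$, examine all of $S$. Otherwise, use single steps through those of the rungs $1,\Delta,\dots,\Delta^{t-1}$ that are at most $n$. Since $n\le w\Delta^{t-1}$, the top rung $m$ satisfies $n\le wm$. There are thus at most $\min\{t,1+\log_2n\}$ batches, each with at most $6\lambda w$ items.

By Lemma 3, the last batch contains $\mathrm{NN}(\pi_\Delta(q),\delta^2\Delta)$. Since $k\le\delta\Delta$, Lemma 2(2) shows that it contains $\mathrm{NN}(q,k)$. The size limits of the lists sum to $O(\lambda^2wn/\Delta)=O(\delta^2\lambda^2n)$. Lemma 7 with $g_0=1$ gives the construction time. □

For $k=1$, Proposition 1 matches Theorem 3 up to logarithmic factors throughout the range of that theorem, if $t=2$ or $t\ge\log_2n$.

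## 7 Conclusion

The Rank Ladder keeps the linear space, ordinal pruning and bounded number of rounds of the Rank Cover Tree. Given bounds on $k$ and on the expansion rate, and in the absence of ties, it lowers the query cost to $\tilde O(\Phi_t+\delta^{3+\varepsilon}+\delta^3k)$. For $10\le\delta\le\sqrt n$, the term $\Phi_t$ is necessary for every $t$-round search based on distance evaluations, including its dependence on the parity of $t$. We have not determined the optimal cost for $3\le t<\log_2n$ when $\Phi_t$ is polynomially smaller than $\delta^3$, nor whether the term $\delta^3k$ can be reduced in linear space.
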